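# ON THE PARALLEL SIMULATION OF RANDOMIZED LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulated annealing with heat-bath updates at uniformly chosen sites, for a quadratic energy on $\{-1,1\}^n$ whose interaction matrix has spectral norm $\|J\|$. We show that a whole run of $T$ steps, under any schedule with inverse temperatures at most $\beta$, can be sampled up to total variation error $\delta$ in parallel time
$$O\Big(\big(1+(1+\beta\|J\|)^2\,T/n\big)\log^{11}(nT/\delta)\Big)$$
and with expected work $O(nT)$, in a real-number model of computation. Neither sparsity nor rapid mixing is assumed. For the Sherrington–Kirkpatrick model at any fixed positive temperature, $n$ consecutive updates thus take polylogarithmic time. In contrast, simulating at most $n$ steps of Löwe's randomized parallel local search is P-hard, already for $\beta\|J\|\le 48$. For general black-box energies, $K$ processors speed up the heat-bath chain by a factor of only $O(\log KT)$ in the worst case, once $n$ exceeds a constant multiple of $\log KT$.

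*Key words and phrases.* Simulated annealing, Glauber dynamics, Parallel algorithms, Spin glasses, Logarithmic Sobolev inequality.

## 1. Introduction

Let $U$ be a real function on the cube $X=\{-1,1\}^n$, and suppose that we look for a point where $U$ is small. Randomized local search comes in two forms. The sequential form is simulated annealing [K83], [GG84], which compares the current point with one random neighbor. The parallel form, introduced by Löwe [L], evaluates all $n$ neighbors at once and selects the next point by a Gibbs distribution. Löwe gave cooling schedules under which it converges to the minima of $U$.

Both algorithms change at most one coordinate per step. The same is true of parallel-trial hardware such as the Digital Annealer (see [FKNS23]). So a basic question of parallel annealing [A92] remains: can many processors carry out many *moves* at once, without changing the law of the process?

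If nothing is known about $U$, one can evaluate the tree of possible futures. This method of Witte, Chamberlain and Franklin [WCF91] gains a factor $\log_2K$ with $K$ processors. Pozza and Zanella [PZ24] proved polylogarithmic limits for a related class of multiproposal samplers.

Much more is possible if the total influence on each coordinate is bounded. Following Feng, Hayes and Yin [FHY21], Liu and Yin [LY25] simulate $T$ updates in about $T/n+\log n$ rounds, provided that Dobrushin's influence matrix has bounded operator norm. For a quadratic energy with interaction matrix $J$, this is in effect a condition on the matrix of absolute values $|J_{ij}|$. It therefore misses dense frustrated problems. In the Sherrington–Kirkpatrick (SK) model the $J_{ij}$, $i<j$, are independent centered Gaussians of variance $1/n$. There $\|J\|$ is about $2$, while $(|J_{ij}|)$ has norm of order $\sqrt n$.

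Parallel algorithms that exploit such cancellations are known for the *equilibrium* distribution at *high temperature*. For $\beta\|J\|$ below a fixed threshold, Lee [Le24] obtained parallel time about $\sqrt n$, and Chen, Liu, Yin and Zhang [CLYZ25] obtained polylogarithmic time. These results do not describe an annealing run, which goes to low temperatures and is in general far from equilibrium.

The aim of this paper is to show that a bound on $\beta\|J\|$, however large, is enough to parallelize the run itself. We prove that for a quadratic energy, heat-bath annealing with uniformly chosen sites can be advanced by $n/(1+\beta\|J\|)^2$ steps in polylogarithmic parallel time. The law of the trajectory is reproduced up to a prescribed total variation error. The expected work is of the same order as that of the direct sequential algorithm for a dense matrix. To our knowledge, no nearly linear speed-up was known for the SK dynamics.

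The proof treats a piece of the trajectory as a new spin system, with one spin for each update. When the noise of the updates is written in Gaussian form, this system has quadratic interactions. Because the sites are random, a piece of nearly $n$ updates splits into small clusters that interact weakly. The piece is thus a high temperature system, even if the annealing is at low temperature, and it can be sampled all at once. Path measures on short time intervals have been treated as weakly interacting Gibbs measures before, for instance by Ben Arous and Guionnet [BG95]. The sampler and its analysis adapt [MS10], [BB19] and [CLYZ25]. What is new is the reduction of the discrete dynamics to that situation. It does not cover the Metropolis rule without added noise (Remark 3.8).

The paper is organized as follows. Section 2 describes the processes and the model of computation. Section 3 proves the main result, Theorem 3.6. Section 4 contains two limitations. On the same class of energies, Löwe's algorithm can evaluate Boolean circuits within $n$ steps. So, unless all of P can be parallelized, only the sequential one of the two algorithms admits such a simulation. Finally, for black-box energies the gain of [WCF91] has the optimal order, when $T$ is polynomial in $K$ and $n$ is not too small.

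## 2. The Model

For $x\in X$ let $x^i$ be $x$ with its $i$-th spin reversed, and let $\mathcal N(x)=\{x^1,\dots,x^n\}$. Fix a starting point and a schedule $\beta_1,\dots,\beta_T$, which need not be monotone.

The *heat-bath chain* $(Z_t)$ chooses independent uniform sites $i_1,i_2,\dots$. If $Z_{t-1}=x$ and $i_t=i$, then
$$Z_t=x^i\quad\text{with probability}\quad\frac{e^{-\beta_tU(x^i)}}{e^{-\beta_tU(x)}+e^{-\beta_tU(x^i)}},$$
and $Z_t=x$ otherwise. *Parallel local search* $(Y_t)$ moves from $x$ to $y\in\{x\}\cup\mathcal N(x)$ with probability proportional to $e^{-\beta_tU(y)}$. This is the transition rule of [L] with uniform reference kernel. We count steps instead of using exponential waiting times.

In Section 3 we assume the following two conditions.

**(Q)** Up to a constant, $U(x)=-\frac12\langle x,Jx\rangle-\langle b,x\rangle$, where $J$ is symmetric with zero diagonal and $b\in\mathbb R^n$ is arbitrary.

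**(B)** We are given numbers $\beta>0$ and $\kappa\ge1+\beta\|J\|$ such that $0\le\beta_t\le\beta$ for all $t$.

Here $\|\cdot\|$ is the spectral norm, and $|\cdot|$ will denote the Euclidean norm of a vector. Let $\xi_t$ be the value of spin $i_t$ after step $t$. Under (Q),
$$P(\xi_t=1\mid Z_0,\dots,Z_{t-1},i_t)=\frac1{1+e^{-2\beta_th_t}},\qquad h_t=(JZ_{t-1}+b)_{i_t}.\tag{1}$$
We call the list $(i_t,\xi_t)_{t\le T}$ the *run*. It determines the trajectory.

Our algorithm works on a parallel random access machine over the real numbers. The following operations have unit cost: arithmetic, comparisons, $\exp$, $\log$, the normal distribution function $\Phi$ and its inverse, and drawing a number from the uniform law or from the fixed law in Lemma 3.1. The *depth* is the parallel time, and the *work* is the total number of operations. Thus multiplying an $r\times r$ matrix by a vector has depth $O(\log 2r)$ and work $O(r^2)$. We do not analyze rounding errors. All constants in $O(\cdot)$ are absolute.

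## 3. On the Parallel Simulation of the Heat-Bath Chain

Fix $0<\delta\le\frac12$ and put
$$L=\Big\lceil2\log\frac{8nT}\delta\Big\rceil,\quad\varepsilon=e^{-L},\quad\eta=\frac1{60L^2},\quad\theta=\frac1{480L^{9/2}},\quad m=\Big\lfloor\frac{n\theta^2}{100\kappa^2}\Big\rfloor .$$
Note that $L\ge5$ and $L\ge\lceil\log_2n\rceil$. Until the proof of Theorem 3.6 we suppose that $m\ge1$.

We first make the noise in (1) Gaussian. The representation is due to Andrews and Mallows [AM74].

**Lemma 3.1.** *Let $s>0$ be given by $s^2=\sum_{j\ge1}2E_j/j^2$, with independent standard exponential variables $E_j$. Let $g$ be an independent standard normal variable. Then $P(sg+u>0)=1/(1+e^{-u})$ for all real $u$, and $P(s<L^{-1/2})\le2\varepsilon$.*

*Proof.* We have
$$Ee^{i\tau sg}=Ee^{-\tau^2s^2/2}=\prod_{j\ge1}\Big(1+\frac{\tau^2}{j^2}\Big)^{-1}=\frac{\pi\tau}{\sinh\pi\tau},$$
which is the characteristic function of the logistic law. For $\tau>0$ the last expression is at most $1/\cosh(\pi\tau/2)\le2e^{-\pi\tau/2}$. Markov's inequality with $\tau=\pi L/2$ gives $P(s^2<1/L)\le2e^{-\pi^2L/8}\le2\varepsilon$. □

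Take independent copies $(s_t,g_t)$ and put $a_t=2\beta_t/s_t$. By (1) we may generate the run by $\xi_t=\operatorname{sign}(g_t+a_th_t)$. We call $(i_t,s_t)_{t\le T}$ the *environment*.

We also perturb the chain slightly, by reversing each new value $\xi_t$ independently with probability $\varepsilon$. This changes the law of the run by at most $T\varepsilon$ in total variation. In the perturbed chain, given $g_t$, the environment and the past, the value $\xi_t$ has probability $\psi(\xi_t(g_t+a_th_t))$, where
$$\psi(u)=1-\varepsilon\ \text{ for }u>0,\qquad\psi(0)=\tfrac12,\qquad\psi(u)=\varepsilon\ \text{ for }u<0 .$$

Cut $\{1,\dots,T\}$ into consecutive *windows* of length $m$, the last one possibly shorter. Consider one window, and renumber its steps $1,\dots,r$, where $r\le m$. For an $n\times n$ matrix $G$, define the $r\times r$ matrix
$$\widehat G_{tu}=G_{i_ti_u}\mathbf 1_{\{u<t\}} .$$
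Write $\beta J=S+H$, where $S$ contains the entries of absolute value at most $\theta$ and $H$ contains the others. Join two steps $t,u$ of the window if $i_t=i_u$ or $H_{i_ti_u}\ne0$. We call the components of this graph *clusters*.

**Lemma 3.2.** *(i) With probability at least $1-3nr\varepsilon$ we have $\|\widehat S\|\le2\theta L^2$.*

*(ii) With probability at least $1-r\varepsilon$, every cluster $C$ has $|C|\le L$. Moreover $E\sum_C|C|^22^{|C|}=O(r)$.*

Part (i) is a random submatrix estimate of the kind studied in [RV07]. We derive it from the following form of the matrix Chernoff inequality.

**Theorem 3.3.** *Let $W_j$ be finitely many independent positive semidefinite $d\times d$ random matrices, with $\|W_j\|\le\gamma$ and $\|\sum_jEW_j\|\le\alpha$. Then*
$$P\Big(\Big\|\sum_jW_j\Big\|>2\alpha+\gamma L\Big)\le de^{-L}.$$

This follows from [T12], Theorem 1.1, and the inequality $u-1-u\log u\le e-1-u$ for $u>0$.

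*Proof of Lemma 3.2.* Put $p=m/n\le\theta^2/(100\kappa^2)$. Every row of $\beta J$ has Euclidean norm at most $\kappa-1$. Hence a row of $H$ has at most $(\kappa-1)^2/\theta^2$ nonzero entries, and the sum of their absolute values is at most $\kappa^2/\theta$. Since $H$ is symmetric, it follows that
$$\|S\|\le\kappa+\kappa^2/\theta\le2\kappa^2/\theta,\qquad\text{so}\qquad p\|S\|\le\theta/50 .$$

(i) Let $I,I'$ be disjoint sets of steps. Let $S_I$ be the $n\times|I|$ matrix formed by the columns of $S$ with indices $i_u$, $u\in I$. Then $S_IS_I^{\top}$ is a sum of independent positive semidefinite matrices of norm at most $\kappa^2$, and its mean is $(|I|/n)S^2$. By Theorem 3.3, except with probability $n\varepsilon$,
$$\|S_I\|^2\le2p\|S\|^2+\kappa^2L .$$
Next apply Theorem 3.3 with $d=1$ to each row of $S_I$. Except with probability $n\varepsilon$, all these rows have squared norm at most $2p\kappa^2+\theta^2L$.

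Condition on sites $(i_u)_{u\in I}$ for which both bounds hold. The matrix $S_{I',I}=(S_{i_ti_u})_{t\in I',u\in I}$ consists of independent, uniformly chosen rows of $S_I$. Apply Theorem 3.3 to $S_{I',I}^\top S_{I',I}$. Except with probability $n\varepsilon$,
$$\begin{aligned}\|S_{I',I}\|^2&\le2p\|S_I\|^2+L(2p\kappa^2+\theta^2L)\\&\le4p^2\|S\|^2+4p\kappa^2L+\theta^2L^2\le4\theta^2L^2 .\end{aligned}$$

Now halve the window repeatedly, down to single steps. Each of the $r-1$ splittings has an earlier half $I$ and a later half $I'$. The blocks $I'\times I$ partition the set $\{(t,u):u<t\}$. Blocks of one generation have disjoint sets of rows and disjoint sets of columns, so the norm of their sum is the largest of their norms. There are $\lceil\log_2r\rceil\le L$ generations. This proves (i).

(ii) Given the site of one step, another step is joined to it with probability at most
$$\frac{1+(\kappa-1)^2/\theta^2}{n}\le\frac{\kappa^2}{\theta^2n}\le\frac1{100m}.$$
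By Cayley's formula, the expected number of trees with $k$ vertices in the graph is at most
$$\binom rk k^{k-2}(100m)^{-(k-1)}\le\frac{er}{k^2}\Big(\frac e{100}\Big)^{k-1}.$$
For $k=L+1$ this is at most $r\varepsilon$, which gives the first assertion. The same expression bounds the expected number of clusters of size $k$. Multiplying by $k^22^k$ and summing gives the second assertion. □

Call the environment *good* if $s_t\ge L^{-1/2}$ for all $t$ and if, in every window, $\|\widehat S\|\le2\theta L^2$ and all clusters have size at most $L$. By Lemmas 3.1 and 3.2,
$$P(\text{the environment is not good})\le(3n+3)T\varepsilon.\tag{2}$$
The next lemma identifies the spin system that describes a window.

**Lemma 3.4.** *Fix a good environment and the state $x$ at the beginning of a window. In the perturbed chain, the law of $\xi=(\xi_1,\dots,\xi_r)$ is a marginal of the probability measure $\mu$ on $\mathbb R^r\times\{-1,1\}^r$ with density*
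$$(2\pi)^{-r/2}e^{-|y-A\xi|^2/2}\,\Psi(y,\xi),\qquad\Psi(y,\xi)=\prod_{t=1}^r\psi\big(\xi_t(y_t+c_t+(B\xi)_t)\big).\tag{3}$$
*Here $\|A\|\le\eta$, and $B_{tu}=0$ unless $t$ and $u$ lie in the same cluster. The matrices $A,B$ and the vector $c$ can be computed in depth $O(L)$ with work $O(nr)$.*

*Proof.* Let $t^-$ be the last step of the window before $t$ with the same site as $t$, if there is one. Step $t$ changes its spin by $\xi_t-\xi_{t^-}$ if $t^-$ exists, and by $\xi_t-x_{i_t}$ otherwise. So the vector of changes is $D\xi-d$, where $d$ does not depend on $\xi$. The matrix $I-D$ has ones in the positions $(t,t^-)$ and zeros elsewhere. It has at most one nonzero entry in each row and column, so $\|D\|\le2$.

Put $\Gamma=\operatorname{diag}(a_t/\beta)$. Since
$$h_t=(Jx+b)_{i_t}+\sum_{u<t}J_{i_ti_u}(D\xi-d)_u,$$
we have $a_th_t=c_t+(A\xi)_t+(B\xi)_t$, where
$$A=\Gamma\widehat SD,\qquad B=\Gamma\widehat HD,\qquad c_t=a_t\big((Jx+b)_{i_t}-(\widehat Jd)_t\big).$$
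These formulas give the stated cost, because $\Gamma$ is diagonal and $D$ has at most two nonzero entries in each column. Both $\widehat H$ and $D$ are block diagonal with respect to the clusters, and hence so is $B$. Also
$$\|A\|\le2\sqrt L\cdot2\theta L^2\cdot2=\eta .$$

Finally put $y_t=g_t+(A\xi)_t$. The matrices $A$ and $B$ are strictly lower triangular. Given $(y_u,\xi_u)_{u<t}$, the variable $y_t$ is therefore normal with mean $(A\xi)_t$ and variance one. Given also $y_t$, the value $\xi_t$ has probability $\psi(\xi_t(y_t+c_t+(B\xi)_t))$. The product of these conditional densities is (3). □

In (3) the clusters interact only through a quadratic form of small norm. This allows us to sample without following the order of time.

**Lemma 3.5.** *Given $A,B,c$ and the clusters, the measure $\mu$ of Lemma 3.4 can be sampled up to total variation error $\varepsilon$ in depth $O(L^2)$, with work*
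$$O\Big(L^2r^2+L\sum_C|C|^22^{|C|}\Big).$$

*Proof.* **Step 1: decoupling the clusters.** Write $v=(y,\xi)\in\mathbb R^{2r}$ and
$$Q=\begin{pmatrix}0&A\\A^\top&-A^\top A\end{pmatrix},\qquad M=4\eta I+Q,\qquad\rho=1+4\eta .$$
Since $\|Q\|\le\eta+\eta^2\le2\eta$, the spectrum of $M$ lies in $[2\eta,6\eta]$. Let $R=M^{1/2}$. As $|\xi|^2=r$, the density (3) is proportional to
$$\exp\big(-\tfrac\rho2|y|^2+\tfrac12|Rv|^2\big)\Psi(v).$$
For $w=(w',w'')\in\mathbb R^r\times\mathbb R^r$, let $\nu_w$ be the probability measure with density
$$\exp\big(-\tfrac\rho2|y|^2+\langle w,v\rangle-\Lambda(w)\big)\Psi(v),$$
where $\Lambda(w)$ is the normalizing constant. Under $\nu_w$ the clusters are independent.

Let $v$ have law $\mu$, and let $z=Rv+g$ with an independent standard normal vector $g\in\mathbb R^{2r}$. In the joint density the terms $\frac12|Rv|^2$ cancel. Hence the law of $v$ given $z$ is $\nu_{Rz}$, and the law $\pi$ of $z$ has density proportional to
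$$\exp\big(-\tfrac12|z|^2+\Lambda(Rz)\big).$$
One *iteration* draws $z$ given $v$, and then a new $v$ given $z$. Equivalently, it forms $w=Mv+Rg$ and draws the new $v$ from $\nu_w$. It leaves $\mu$ invariant.

**Step 2: a covariance bound.** We claim that for all $w$,
$$0\le R\,\nabla^2\Lambda(w)\,R\le\tfrac12I.\tag{4}$$
The Hessian $\nabla^2\Lambda(w)$ is the covariance matrix of $v$ under $\nu_w$. Given $\xi$, the $y_t$ are independent. The density of $y_t$ is proportional to that of $N(w'_t/\rho,1/\rho)$ times a function with values in $[\varepsilon,1]$. It is therefore at most $1/\varepsilon$ times this normal density. (This is the purpose of the perturbation.) By Jensen's inequality,
$$E\big[(y_t-w_t'/\rho)^2\mid\xi\big]\le4\log E\big[e^{(y_t-w_t'/\rho)^2/4}\mid\xi\big]\le4\log(\sqrt2/\varepsilon).$$
The center $w_t'/\rho$ does not depend on $\xi$. Thus
$$\operatorname{Var}y_t+\operatorname{Var}\xi_t\le4L+2\log2+1\le5L .$$
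The covariance matrix is block diagonal with respect to the clusters, and each block has trace at most $5L^2$. So its norm is at most $5L^2$. Since $6\eta\cdot5L^2=\frac12$, this proves (4).

**Step 3: an iteration halves the relative entropy.** Write $\operatorname{Ent}_\mu F=\mu(F\log F)-\mu(F)\log\mu(F)$. By (4), the negative logarithm of the density of $\pi$ has Hessian at least $\frac12I$. The Bakry–Émery criterion [BE85] then gives
$$\operatorname{Ent}_\pi G\le\int\frac{|\nabla G|^2}G\,d\pi\tag{5}$$
for smooth positive $\pi$-integrable $G$.

Suppose that the current $v$ has density $F$ with respect to $\mu$, and that $\operatorname{Ent}_\mu F<\infty$. Then $z$ has density $G(z)=\nu_{Rz}(F)$ with respect to $\pi$. This function is a ratio of two Gaussian convolutions, so it is smooth and positive. Fix $z$, and put $\nu=\nu_{Rz}$ and $\tilde\nu=F\nu/G(z)$. Differentiation gives
$$\nabla G(z)=G(z)\Delta,\qquad\Delta=\tilde\nu(Rv)-\nu(Rv).$$
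By the entropy inequality and (4), for every vector $\lambda$,
$$\langle\lambda,\Delta\rangle\le\operatorname{KL}(\tilde\nu\,|\,\nu)+\log\nu\big(e^{\langle\lambda,Rv-\nu(Rv)\rangle}\big)\le\operatorname{KL}(\tilde\nu\,|\,\nu)+\tfrac14|\lambda|^2 .$$
The choice $\lambda=2\Delta$ gives $|\Delta|^2\le\operatorname{KL}(\tilde\nu\,|\,\nu)$, that is, $|\nabla G|^2/G\le\operatorname{Ent}_\nu F$. By (5) and the chain rule for entropy,
$$\operatorname{Ent}_\pi G\le\int\operatorname{Ent}_{\nu_{Rz}}F\,d\pi(z)=\operatorname{Ent}_\mu F-\operatorname{Ent}_\pi G .$$
Hence $\operatorname{Ent}_\pi G\le\frac12\operatorname{Ent}_\mu F$. The second half of the iteration maps $\pi$ to $\mu$, so it cannot increase the relative entropy.

Start with $y$ standard normal and with $\xi$ uniform and independent of $y$. By (3), the initial relative entropy is at most $\frac12E|A\xi|^2+rL\le2rL$. We have $r\le e^L$. By Pinsker's inequality, the total variation error after $8L$ iterations is at most $(rL\,2^{-8L})^{1/2}\le\varepsilon/2$.

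**Step 4: implementation.** To draw from $\nu_w$, treat all clusters simultaneously. In a cluster $C$, the sign pattern $(\xi_t)_{t\in C}$ has weight
$$\prod_{t\in C}e^{w_t''\xi_t}\Big[\varepsilon+(1-2\varepsilon)\,\Phi\Big(\sqrt\rho\,\xi_t\big(w_t'/\rho+c_t+(B\xi)_t\big)\Big)\Big].$$
Compute all $2^{|C|}$ weights and select a pattern by prefix sums. Then draw each $y_t$ by inverting its conditional distribution function, which consists of two pieces expressed by $\Phi$. This takes depth $O(L)$ and work $O(|C|^22^{|C|})$.

The product $Mv$ needs a bounded number of products with $A$ and $A^\top$. For the noise, write
$$R=2\sqrt\eta\,\big(I+Q/(4\eta)\big)^{1/2},\qquad\|Q/(4\eta)\|\le\tfrac12,$$
and truncate the binomial series at degree $j$. This keeps the eigenvectors and changes each eigenvalue by a factor $1+O(2^{-j})$. The law of $Rg$ therefore changes by $O(r2^{-j})$ in total variation. A suitable $j=O(L)$ makes the sum of these errors over all iterations at most $\varepsilon/2$.

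The $8L$ noise vectors are computed beforehand and in parallel, in depth $O(L^2)$ with work $O(L^2r^2)$. After that, each iteration has depth $O(L)$. □

We can now prove the main result.

**Theorem 3.6.** *Assume (Q) and (B), and let $0<\delta\le\frac12$ and $L=\lceil2\log(8nT/\delta)\rceil$. In the model of Section 2 there is an algorithm which, for every starting point, samples the run $(i_t,\xi_t)_{t\le T}$ of the heat-bath chain, together with its final state, up to total variation error $\delta$. Its depth is*
$$O\Big(L^2+\kappa^2L^{11}\,\frac Tn\Big),$$
*and its expected work is $O(nT)$.*

*Proof.* If $m=0$, then $n=O(\kappa^2L^9)$. The sequential algorithm, which has depth $O(TL)$ and work $O(nT)$, then satisfies the assertion.

Let $m\ge1$. Draw the environment and treat the windows in order. In a window of length $r$, find the clusters by $L$ rounds in which every step takes the smallest label among itself and its neighbors. This has depth $O(L^2)$ and work $O(Lr^2)$. If the labels have not stabilized, or if a cluster has more than $L$ elements, stop with an arbitrary output. Otherwise form $A,B,c$, run the procedure of Lemma 3.5, and update the state. The other conditions on the environment need not be tested, since the procedure is well defined and has the same cost when they fail.

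In a good environment, each window is sampled with error at most $\varepsilon$, whatever its initial state. Adding (2) and the error $T\varepsilon$ of the perturbation, the total error is at most $(3n+5)T\varepsilon\le\delta$.

There are $\lceil T/m\rceil=O(1+\kappa^2L^9T/n)$ windows, and each has depth $O(L^2)$. By Lemma 3.2(ii), the expected work in a window of length $r$ is $O(nr+L^2r^2+Lr)$. This is $O(nr)$, because $L^2m\le n$. Summing over the windows proves the theorem. □

**Corollary 3.7.** *Assume (Q) and (B). If $\kappa$, $T/n$ and $\log(1/\delta)$ are bounded by powers of $\log n$, then the run can be sampled up to error $\delta$ in depth $(\log n)^{O(1)}$. If in addition the law of $Z_T$ is within $\delta$ of a Gibbs measure, then that measure can be sampled up to error $2\delta$ in the same depth.*

For the SK model, $\|J\|\le3$ with probability tending to one. So one may take $\kappa=1+3\beta$ for every $\beta$, including the whole spin glass phase. The constants and powers of $L$ above are large, and we have not tried to optimize them.

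**Remark 3.8.** The penalty method [CD99] accepts a flip with probability
$$\min\{1,\exp(-\beta_t(U(x^i)-U(x))-\sigma g-\sigma^2/2)\},$$
where $g$ is a fresh standard normal variable. It is a noisy Metropolis rule, and it is exactly reversible for the Gibbs measure. Theorem 3.6 also holds for this rule if $\sigma\ge L^{-1/2}$.

Indeed, the new spin can be written as
$$\operatorname{sign}\big(g_t+2\beta_th_t/\sigma+(\sigma/2-E_t/\sigma)\,x_{i_t}\big),$$
where $x_{i_t}$ is the old spin and $E_t$ is standard exponential. Put $s_t=\sigma$ and add the $E_t$ to the environment. The extra term changes only $c_t$ or $B_{tt^-}$, and the proof used no bound on either. The argument does not apply to $\sigma=0$. We leave the plain Metropolis rule open.

## 4. On the Limits of Parallel Simulation

The heat-bath chain visits the sites in a random order that does not depend on $U$. Parallel local search lets the energy determine the order. We show that this can force a long sequential computation. The construction is a noisy relative of Cook's proof that the greedy independent set is P-complete [C85].

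**Theorem 4.1.** *From a Boolean circuit and its input one can compute, in polylogarithmic depth and with polynomial work, the following data: an energy satisfying (Q) with $\|J\|\le48$, a starting point, a time $T\le n$ and a set of sites. For parallel local search with $\beta_t\equiv1$, the fraction of positive spins of $Y_T$ on this set reveals the value of the circuit with probability at least $0.9$.*

*Consequently, if $Y_T$ can be sampled on these instances up to total variation error $1/5$ by a randomized Boolean algorithm of polylogarithmic depth and polynomial work, then every problem in P has a bounded-error algorithm of this kind.*

*Proof.* The circuit value problem is P-complete for layered monotone circuits with alternating OR and AND layers, fan-in two and fan-out two ([GHR95], Problem A.1.6). Replace every gate by NOR. This negates the values in the OR layers and preserves those in the AND layers. Delete the false inputs, and regard the true inputs as gates without predecessors.

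We obtain $N$ gates in layers $0,\dots,d$, with the output in layer $d$. Wires join consecutive layers, and each gate meets at most four wires. A gate is true exactly if none of its predecessors is true.

Represent each gate by a block of $k$ spins, where $k$ is a large constant multiple of $\lceil\log2N\rceil$. Add a *clock block* of $4Nk$ spins in layer $d+1$, without wires, and regard it as a true gate. Put
$$n=5Nk,\qquad T=2Nk,\qquad\lambda=12d+204+n .$$
Let $u_i=(1+x_i)/2$, let $\ell_i$ be the layer of spin $i$, and define
$$U(x)=\sum_i(12\ell_i-\lambda)u_i+\frac{48}k\sum_{\text{wires }\{v,w\}}\ \sum_{i\in v,\,j\in w}u_iu_j .$$
A row of $J$ has at most $4k$ nonzero entries, each equal to $-12/k$. So $\|J\|\le48$. Start with all spins negative.

Consider the continuous time process in which spin $i$ flips at rate $e^{-\lambda}e^{-(U(x^i)-U(x))}$ and idle events occur at rate $e^{-\lambda}$. Its states after successive events form the chain $(Y_t)$. Let $f_v$ be the fraction of positive spins in block $v$. A negative spin of a block $v$ in layer $\ell$ flips at rate
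$$q_v=\exp\Big(-12\ell-48\sum_{w\sim v}f_w\Big).$$
A positive spin flips at rate $e^{-2\lambda}/q_v\le e^{-\lambda}$.

Put $\tau_\ell=e^{12\ell+6}$. The probability of an idle event or a downward flip before $\tau_{d+1}$ is at most $(n+1)e^{-\lambda}\tau_{d+1}<0.05$. Up to this error we may suppress these events.

The remaining process has the following construction. Give each spin an independent standard exponential threshold, and flip it when $I_v(\tau)=\int_0^\tau q_v$ reaches that threshold. By Hoeffding's inequality and the choice of $k$, with probability at least $0.95$ every block has at most $1/100$ of its thresholds in $[0,1/200]$ and at least half of them in $[0,1]$. On this event we claim, for each block $v$ in layer $\ell$:

(a) $f_v(\tau_{\ell-1})\le1/100$;

(b) if $v$ is true, then $f_v(\tau_\ell)\ge1/2$;

(c) if $v$ is false, then $f_v(\tau_{\ell+1})\le1/100$.

Assertion (a) holds since $I_v(\tau_{\ell-1})\le e^{-6}<1/400$. We prove (b) and (c) by induction on $\ell$, using that all $f_w$ are nondecreasing.

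Let $v$ be true. Up to time $\tau_\ell$, its predecessors have $f_w\le1/100$ by (c), and its successors have $f_w\le1/100$ by (a). Hence $I_v(\tau_\ell)\ge e^{6-1.92}>1$, which gives (b).

Let $v$ be false. By (b), one of its predecessors has $f_w\ge1/2$ from time $\tau_{\ell-1}$ on. Hence
$$I_v(\tau_{\ell+1})\le e^{-6}+\tau_{\ell+1}e^{-12\ell-24}=2e^{-6}<1/200,$$
which gives (c).

Now apply (a) and (b) to the clock block. At most $1.04Nk<T$ flips occur by time $\tau_d$, and at least $T$ occur by time $\tau_{d+1}$. So the $T$-th flip occurs in $(\tau_d,\tau_{d+1}]$. At that moment the output block has $f_v\ge1/2$ if its gate is true, and $f_v\le1/100$ otherwise. □

Finally we return to the heat-bath chain and drop (Q). An algorithm now learns about $U$ only through *rounds*, each consisting of at most $K$ evaluations at arbitrary points. All other computation is free. The method of [WCF91] performs $\lfloor\log_2(K+1)\rfloor$ steps per round. The next proof hides a chain of keys, a standard device in parallel lower bounds (compare [N94]). The point is that the heat-bath chain finds each key in only $O(\log KT)$ steps.

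**Theorem 4.2.** *Let $\beta_t\equiv\beta>0$, let $k=\lceil8\log(10KT^2)\rceil$ and $n\ge2k$, and fix a starting point. A randomized algorithm that samples $Z_T$ up to total variation error $1/2$ for every $U:X\to\mathbb R$ needs at least $\lfloor T/(100k)\rfloor$ rounds in the worst case.*

*Proof.* Put $N=\lfloor T/(100k)\rfloor$. We may assume $N\ge1$. Take $2k$ disjoint groups of $\lfloor n/(2k)\rfloor$ sites. Their parities form two registers of $k$ bits each. A uniform site affects a given register with probability $\gamma\ge1/4$, and then reverses a uniformly chosen bit of it.

Take keys $z_1,\dots,z_{N+1}\in\{-1,1\}^k$. Let $o_j(x)$ be the number of bits in which register $j\bmod2$ agrees with $z_j$. Say that $x$ *matches* $z_j$ if $o_j(x)\ge3k/4$. The *stage* $j(x)$ is the largest $j\le N$ such that $x$ matches $z_j$, or $0$ if there is none. Define
$$F(x)=k\,j(x)+o_{j(x)+1}(x),\qquad U=-3F/\beta .$$
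A flip that raises the stage raises $F$ by more than $k/4$. A flip that lowers the stage lowers $F$ by more than $k/4$.

We first show that, for any keys, $Z_T$ is in stage $N$ with probability at least $0.9$. Let the current stage be $j<N$. A proposed flip that changes $F$ by $\Delta$ is accepted with probability $1/(1+e^{-3\Delta})$. Given this proposal, the expected relative change of $e^{-F}$ is
$$\frac{e^{-\Delta}-1}{1+e^{-3\Delta}}.$$
This is at most $-0.6$ for $\Delta\ge1$, at most $0.082$ for $\Delta=-1$, and at most $e^{-k/2}$ for $\Delta<-k/4$.

In register $(j+1)\bmod2$, more than a quarter of the bits give $\Delta\ge1$, and all give $\Delta\ge-1$. In the other register, each bit gives $\Delta\ge0$ or $\Delta<-k/4$. So one step multiplies the expectation of $e^{-F}$ by at most
$$1+\gamma(-0.15+0.082+e^{-k/2})\le1-0.015 .$$
Below stage $N$ we have $0\le F\le Nk$. The probability of not reaching stage $N$ by time $T$ is therefore at most $e^{Nk-0.015T}\le e^{-T/200}\le e^{-k/2}$. The probability of leaving it again is at most $Te^{-3k/4}$. These two bounds add up to less than $0.1$.

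Now let the keys be independent and uniform, and consider an algorithm with at most $N-1$ rounds. Fix its random bits, and count its output as a query in round $N$. In an auxiliary execution, answer round $s$ as if the stage were defined using only $z_1,\dots,z_{s-1}$. These answers depend only on $z_1,\dots,z_s$. Hence the queries of round $s$ depend only on $z_1,\dots,z_{s-1}$.

By Hoeffding's inequality, such a query matches a given key $z_j$ with $j\ge s$ with probability at most $e^{-k/8}$. So, except with probability $KN^2e^{-k/8}\le0.1$, no query of any round $s$ matches a key $z_j$ with $s\le j\le N$. In that case the auxiliary and the true execution agree, and the output is not in stage $N$.

Averaging over the random bits, we find keys for which the output is in stage $N$ with probability at most $0.1$. For these keys the total variation error is at least $0.8$. □
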